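\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\LARGE \bf
Identifying Genetic Circuit Modules from Isocost Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Genetic modules in the same cell compete for ribosomes, so that each measured output depends on all of them. Wang, Sontag, and Del Vecchio proved that the modules' input/output functions and unknown gains are nevertheless determined by experiments that vary one input at a time. Here, we give a proof of their theorem in a few lines. While one input varies, the outputs move along a straight line, the known isocost line, and the intercept of this line is the gain of the varied module. Once the gains are known, conservation of ribosomes gives the modules' functions. The proof covers any number $n\ge2$ of modules and requires no continuity. The same two identities prove the accompanying stability theorem without compactness and with an explicit linear error bound.
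\end{abstract}

\section{Introduction}

In synthetic biology, modules with no regulatory connection still affect one another, because they draw on a common pool of cellular resources \cite{gyorgy2015isocost, qian2017resource}. To reuse a module in a new circuit, one has to separate its own response from this coupling. Wang, Sontag, and Del Vecchio \cite{wang2025learning} formalized this task as \textit{modular identifiability}. Their main result, Theorem~1 of \cite{wang2025learning}, states that a steady state model of ribosome sharing is identifiable from data in which the inputs are varied one at a time. Their Theorem~2 adds that a small output error forces a small error in the modules.

The proof of the main result in \cite{wang2025learning} is written out for two modules. It equates the outputs of two candidate models, clears denominators, and eliminates one unknown function. This leaves a quadratic in the other function, with three coefficients that are rational expressions in six constants. The Intermediate Value Theorem and the Polynomial Identity Theorem show that the coefficients vanish, and the resulting equations are then solved. Stability is deduced by a compactness argument based on the Arzel\`a--Ascoli and Heine--Cantor Theorems.

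In this paper, we work with a linear relation between two measured outputs of a single model. Its constant term is one of the unknown gains, so identifiability reduces to the fact that two points determine a line. There is no quadratic to compute, no system of coefficient equations to solve, and no appeal to an outside theorem. The whole argument consists of the identities \eqref{eqn:inverse} and \eqref{eqn:line} and one subtraction.

\textbf{Related Work.} The problem, the identifiability theorem, and the qualitative stability theorem are due to \cite{wang2025learning}, which contains the only earlier proofs known to us. The linear relation is also not new. Gy\"orgy et al.\ \cite{gyorgy2015isocost} derived it for an inducible gene competing with a constitutive one, observed it experimentally, and interpreted it as an \textit{isocost line}; see also \cite{gyorgy2014limitations}. Our contribution is to observe that this relation yields both theorems of \cite{wang2025learning} directly, along with a recovery formula and an error rate.

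More broadly, reading parameters off the coefficients of a relation among measured signals is a standard method in structural identifiability \cite{ljung1994global}. It has recently been extended to differential equations with unknown functions \cite{loman2026structural}. Our proof is an elementary static instance of this method. Networks in which unknown static nonlinearities are combined additively are treated in \cite{vizuete2023nonlinear}.

\section{Problem Formulation}

We use the setting of \cite{wang2025learning}. There are $n\ge 2$ modules. Module $i$ has an input range $U_i$, a reference input $u_i^*\in U_i$, an unknown function $f_i\colon U_i\to\mathbb R$, and an unknown gain $\theta_i\in\mathbb R$. At the input $u=(u_1,\dots,u_n)$, the measured outputs are
\begin{equation}
    Y_i(u)=\frac{\theta_i f_i(u_i)}{D(u)},\qquad
    D(u):=1+\sum_{k=1}^n f_k(u_k).
    \label{eqn:model}
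\end{equation}
They are available on the uni-modular input set $\mathcal U:=\mathcal U_1\cup\dots\cup\,\mathcal U_n$, where
\[
    \mathcal U_i:=\{u \mid u_i\in U_i,\ u_k=u_k^* \text{ for all } k\ne i\}.
\]
By a \textit{model} we mean a pair $(f,\theta)$ whose outputs are defined on $\mathcal U$, that is, $D\neq0$ there. For a second model $(\hat f,\hat\theta)$, we write $\hat Y$ and $\hat D$ for the quantities in \eqref{eqn:model}. We regard $f_i$ as the function $u\mapsto f_i(u_i)$ on $\mathcal U$ and usually omit arguments.

\begin{definition}
A model $(f,\theta)$ is \textit{modularly identifiable} if every model $(\hat f,\hat\theta)$ with $\hat Y=Y$ on $\mathcal U$ has $\hat\theta=\theta$ and $\hat f_i=f_i$ on $U_i$ for all $i$.
\end{definition}

\section{Isocost Line Derivation}

In this section, we rewrite \eqref{eqn:model} in two ways. Both express the conservation of ribosomes, of which module $k$ holds the fraction $Y_k/\theta_k$.

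\subsection{Recovering the Modules when $\theta$ is Known}

\begin{proposition}
\label{prop:inverse}
In any model with nonzero gains, we have on $\mathcal U$ that
\begin{equation}
    \frac1D=1-\sum_{k=1}^n\frac{Y_k}{\theta_k},
    \qquad f_i=D\,\frac{Y_i}{\theta_i}.
    \label{eqn:inverse}
\end{equation}
\end{proposition}
\begin{proof}
Use $Y_k/\theta_k=f_k/D$ and $\sum_k f_k=D-1$.
\end{proof}

\subsection{The Unknown $\theta_i$ as an Intercept}

\begin{proposition}
\label{prop:line}
Let $i\ne j$. In any model with $Y_j(u^*)\neq0$, there is a constant $\kappa$ such that
\begin{equation}
    Y_i+\kappa Y_j=\theta_i \quad\text{on } \mathcal U_i.
    \label{eqn:line}
\end{equation}
\end{proposition}
\begin{proof}
On $\mathcal U_i$, both $D-f_i$ and $\theta_jf_j$ are constant, and the latter is nonzero. The constant
\begin{equation}
    \kappa:=\frac{\theta_i(D-f_i)}{\theta_jf_j}
    \label{eqn:kappa}
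\end{equation}
satisfies $\kappa Y_j=\theta_i(D-f_i)/D=\theta_i-Y_i$.
\end{proof}

\vspace{\baselineskip}

Equation \eqref{eqn:line} is the isocost line of \cite{gyorgy2015isocost} for the model \eqref{eqn:model}. Its intercept $\theta_i$ is the output that module $i$ would reach if it held all the ribosomes.

\section{Case of Multiple Modules}

\subsection{Modular Identifiability}

We now prove the main result under the following assumption, which concerns only the true model.

\begin{assumption}
\label{ass:exact}
For every $i$, the function $f_i$ is not constant, $f_i(u_i^*)\ne0$, and $\theta_i\neq0$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Every model that satisfies Assumption~\ref{ass:exact} is modularly identifiable.
\end{theorem}
\begin{proof}
Suppose that $\hat Y=Y$ on $\mathcal U$. Fix $i$ and choose $j\neq i$. On $\mathcal U_i$, the output $Y_j=\theta_jf_j/D$ has a nonzero constant numerator and a non-constant denominator, so it is nowhere zero and is not constant. Thus \eqref{eqn:line} applies to both models, and subtraction gives
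\[
    \hat\theta_i-\theta_i=(\hat\kappa-\kappa)\,Y_j \quad\text{on }\mathcal U_i.
\]
The left side is constant and $Y_j$ is not, so both sides are zero. Hence $\hat\theta=\theta$, and \eqref{eqn:inverse} gives $\hat f_i=f_i$ for every $i$.
\end{proof}

\vspace{\baselineskip}

Theorem~1 of \cite{wang2025learning} is the case $n=2$, $U_i=[0,1]$, $u_i^*=1$, with $f_i$ continuous. The condition $\theta_i\neq0$ is implicit there: the gains are positive in the biological model, and the proof divides by them. No valid case is lost by stating it. Indeed, if $\theta_i=0$, take any $\lambda>1$ and set
\begin{equation}
    \hat\theta=\theta,\quad
    \hat f_i=\lambda f_i+\lambda-1,\quad
    \hat f_k=\lambda f_k\ \ (k\neq i).
    \label{eqn:zero-gain}
\end{equation}
Then $\hat D=\lambda D$ and $\hat Y=Y$, although $\hat f\neq f$.

\subsection{Stability}

A trained model matches the outputs only approximately. To cover this case, we repeat the two steps above while keeping track of the error, under a quantitative assumption.

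\begin{assumption}
\label{ass:stable}
There are constants $M,T,\tau,d,\rho>0$ such that, for every $i$,
\[
    |f_i|,|\hat f_i|\le M,\quad
    |f_i(u_i^*)|\ge d,\quad
    \tau\le|\theta_i|\le T,
\]
and $\hat f_i$ takes two values that differ by at least $\rho$.
\end{assumption}

These conditions follow from Assumption~2 of \cite{wang2025learning}, once zero gains are excluded from its compact parameter set in view of \eqref{eqn:zero-gain}. We do not need the Lipschitz condition imposed there, and $\hat\theta$ is unrestricted. Set $B:=1+nM$, which bounds $|D|$, $|\hat D|$, and $|D-f_i|$, and let
\[
    C_1:=\frac{2B}{\rho}\Big(1+\frac{TB}{\tau d}\Big),\qquad
    C_2:=\frac{B}{\tau}\,(MC_1+B).
\]

\begin{theorem}
\label{thm:stable}
Under Assumption~\ref{ass:stable}, if $|\hat Y_k-Y_k|\le\delta$ on $\mathcal U$ for all $k$, then for all $i$,
\[
    |\hat\theta_i-\theta_i|\le C_1\delta,\qquad
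    \sup_{U_i}|\hat f_i-f_i|\le C_2\delta.
\]
\end{theorem}
\begin{proof}
Write $E_k:=\hat Y_k-Y_k$. Fix $i$, choose $j\neq i$, and take $\kappa$ from \eqref{eqn:kappa}, so that $|\kappa|\le TB/(\tau d)$. By \eqref{eqn:line}, on $\mathcal U_i$ we have
\begin{multline*}
    \hat D(E_i+\kappa E_j)=\hat D(\hat Y_i+\kappa\hat Y_j-\theta_i)\\
    =(\hat\theta_i-\theta_i)\hat f_i
    +\big[\kappa\hat\theta_j\hat f_j-\theta_i(\hat D-\hat f_i)\big].
\end{multline*}
The bracket is constant on $\mathcal U_i$, and the left side has absolute value at most $B(1+|\kappa|)\delta$. Subtracting this identity at two inputs where the values of $\hat f_i$ differ by at least $\rho$ gives $|\hat\theta_i-\theta_i|\le C_1\delta$.

Next, define $e_k:=\hat f_k-f_k\hat D/D$ on $\mathcal U$. By \eqref{eqn:model},
\[
    \theta_ke_k=\theta_k\hat f_k-\hat DY_k
    =(\theta_k-\hat\theta_k)\hat f_k+\hat DE_k,
\]
so $|e_k|\le(MC_1+B)\delta/\tau$. Moreover,
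\[
    \sum_k e_k=(\hat D-1)-(D-1)\frac{\hat D}{D}=\frac{\hat D}{D}-1.
\]
Therefore $\hat f_i-f_i=e_i+f_i\sum_ke_k$, whose absolute value is at most $B\max_k|e_k|\le C_2\delta$.
\end{proof}

\vspace{\baselineskip}

Given $\epsilon>0$, any positive $\delta<\epsilon/\max\{C_1,C_2\}$ makes both errors smaller than $\epsilon$. This is Theorem~2 of \cite{wang2025learning}.

\subsection{Example}

The proof of Theorem~\ref{thm:main} is constructive. Take $j\ne i$ and any $v\in\mathcal U_i$ with $Y_j(v)\neq Y_j(u^*)$. The line \eqref{eqn:line} through the two measurements has intercept
\[
    \theta_i=\frac{Y_i(v)Y_j(u^*)-Y_i(u^*)Y_j(v)}{Y_j(u^*)-Y_j(v)}.
\]
Hence $n+1$ such measurements determine all the gains. To illustrate this, let $u^*=(1,1)$, $\theta=(30,60)$, and
\[
    f_1(u_1)=1+\frac{2u_1}{1+u_1},\qquad f_2(u_2)=\frac{2}{1+u_2}.
\]
The outputs at the inputs $(1,1)$, $(0,1)$, and $(1,0)$ are $(15,15)$, $(10,20)$, and $(12,24)$. The first two lie on the line $Y_1+Y_2=30$, and the first and third lie on $Y_2+3Y_1=60$. The right sides are the two gains. From \eqref{eqn:inverse} we then recover $f_1(0)=1$ and $f_2(0)=2$, which give the correct output $(7.5,30)$ at the unmeasured input $(0,0)\notin\mathcal U$.

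\section{Conclusion}

In this paper, we derived the modular identifiability theorem of \cite{wang2025learning} from isocost lines. Each gain is the intercept of a line traced by the data, and the gains determine the modules' functions pointwise. The same identities bound the identification error by a constant times the output error. This bound applies to any estimator that satisfies Assumption~\ref{ass:stable}, including a neural network.

The argument relies on all outputs sharing the denominator in \eqref{eqn:model}, and we have not optimized the constants in Theorem~\ref{thm:stable}. Future work could ask whether similar relations among the outputs identify modules that compete for several resources or that are observed away from steady state.

\begin{thebibliography}{9}

\bibitem{gyorgy2015isocost}
A.~Gy\"orgy, J.~I. Jim\'enez, J.~Yazbek, H.-H. Huang, H.~Chung, R.~Weiss, and D.~Del~Vecchio, ``Isocost lines describe the cellular economy of genetic circuits,'' \emph{Biophysical Journal}, vol.~109, no.~3, pp.~639--646, 2015.

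\bibitem{qian2017resource}
Y.~Qian, H.-H. Huang, J.~I. Jim\'enez, and D.~Del~Vecchio, ``Resource competition shapes the response of genetic circuits,'' \emph{ACS Synthetic Biology}, vol.~6, no.~7, pp.~1263--1272, 2017.

\bibitem{wang2025learning}
J.~Wang, E.~D. Sontag, and D.~Del~Vecchio, ``Learning genetic circuit modules with neural networks,'' arXiv:2509.19601, 2025.

\bibitem{gyorgy2014limitations}
A.~Gy\"orgy and D.~Del~Vecchio, ``Limitations and trade-offs in gene expression due to competition for shared cellular resources,'' in \emph{Proc. 53rd IEEE Conference on Decision and Control}, 2014.

\bibitem{ljung1994global}
L.~Ljung and T.~Glad, ``On global identifiability for arbitrary model parametrizations,'' \emph{Automatica}, vol.~30, no.~2, pp.~265--276, 1994.

\bibitem{loman2026structural}
T.~E. Loman, A.~P. Browning, and R.~E. Baker, ``Structural functional identifiability and model discovery in differential equation models,'' arXiv:2606.30289, 2026.

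\bibitem{vizuete2023nonlinear}
R.~Vizuete and J.~M. Hendrickx, ``Nonlinear network identifiability: The static case,'' in \emph{Proc. 62nd IEEE Conference on Decision and Control}, 2023, pp.~443--448.

\end{thebibliography}

\end{document}
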